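\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\calS}{{\mathcal S}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\out}{\operatorname{out}}
\newcommand{\chg}{\operatorname{ch}}
\newcommand{\epo}{\operatorname{ep}}
\newcommand{\hit}{\operatorname{hit}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title{$G$-games with an information lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies zero-sum repeated $G$-games in which two coalitions move on finite connected graphs and the position of the $h$-th coalition is revealed after $d_h$ stages. When the one-shot game has unique optimal mixed strategies, the long-run value is
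$$
v-\frac{\kappa_1}{d_1}+\frac{\kappa_2}{d_2}+O(d^{-3/2}),\qquad d=\min(d_1,d_2)\to\infty .
$$
Here $v$ is the one-shot value and $\kappa_h$ is the mean distance, in an explicit path pseudometric, between two independent samples of the optimal strategy of coalition $h$. If at least one optimal strategy has connected support, the remainder is $O(d^{-2}\log d)$. Both orders are attained by examples, the first one with unequal lags. For long equal lags and $\kappa_1\neq\kappa_2$, the one-shot equilibrium payoff is therefore not an equilibrium payoff of the repeated game.

\medskip
\noindent\emph{Keywords:} Repeated games; Graphs; Information lag; Switching costs; Value.

\noindent\emph{AMS MSC 2020:} 91A20, 91A43, 91A05, 60G10.
\end{abstract}

\maketitle

\section{Introduction}

We consider repeated games in which two coalitions with opposite interests move along the edges of two graphs, and each of them learns the position of the other one with a delay. Our aim is to compute how the value of the game depends on the graphs and on the delays.

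An inspector who guards several sites illustrates the problem. A one-shot analysis tells her the probability with which she should be at each site. The sites are joined by roads, on which she guards nothing, so she would like to travel rarely. However, reports of her position reach the adversary after some time, and by then they should be useless. She needs the cheapest way of remaining unpredictable.

Games whose strategies are the nodes of a graph $G$ were formalized by Cerqueti and De Santis \cite{CD} under the name of $G$-games. That paper singles out two information regimes: a maximal one, where the whole past is observed, and a minimal one, where a coalition never sees the others. In the latter regime it presents a Folk Theorem, according to which every mixed equilibrium of the one-shot game can be sustained by Markov chains that respect the graph. The delicate case is that of a mixed strategy with disconnected support (see also \cite{CD2}). The chain is then nonhomogeneous, and it crosses the gaps of the support more and more rarely, so that travelling costs nothing in the long run. Under any finite lag, however long, the component occupied by such a chain eventually becomes predictable. We study this intermediate regime.

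Information lags have a long history. Scarf and Shapley \cite{SS} introduced the information pattern used here and derived functional equations for it. The best known example is the bomber and battleship game on the integers, solved for a lag of two moves by Dubins \cite{Dub} and Karlin \cite{Kar} and extended by Ferguson \cite{Fer}. For longer lags, bounds can be found in the report of Washburn \cite{Wash}. In these evasion games only one side is constrained in its movements, and the other one fires a single shot. Levy \cite{Levy} asks how fast a delay in the observation of actions may grow without changing what a player can guarantee in an undiscounted stochastic game. In our model the positions form the state, they are hidden, and a constant lag does change the value.

The literature on switching costs is also related; see \cite{FS} for the travelling inspector and \cite{LW} for repeated games. Closest to us are Schoenmakers, Flesch, Thuijsman and Vrieze \cite{SFTV}, who obtain a formula for the value, under a regularity assumption, when one player earns a constant bonus for repeating an action, and Tsodikovich, Venel and Zseleva \cite{TVZ}, who allow a general matrix of costs. The quadratic form of that matrix at a mixed strategy appears in \cite{TVZ} as the cost of sampling the strategy afresh at each stage, and our constants $\kappa_h$ are of this form. In these two papers there is no lag, and a switch is instantaneous and has a given price. In a $G$-game a switch takes time. Its price depends on where the opponent is meanwhile, and the opponent may try to anticipate it.

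Our main result is that, if the one-shot game has value $v$ and unique optimal strategies $\mu$ and $\nu$, then the value with lags $d_1,d_2$ is
$$
v-\frac{1}{d_1}\sum_{x,x'}\mu(x)\mu(x')\rho_1(x,x')+\frac{1}{d_2}\sum_{y,y'}\nu(y)\nu(y')\rho_2(y,y')+R(d_1,d_2).
$$
The pseudometrics $\rho_1,\rho_2$ are shortest path distances, in which each node weighs what it loses against the optimal strategy of the opponent. With $d=\min(d_1,d_2)$, the remainder is $O(d^{-3/2})$. It is $O(d^{-2}\log d)$ if $\mu$ or $\nu$ has connected support. Neither estimate can be improved in general, although our example for the first one needs unequal lags. To our knowledge, the first-order term was not known even when one of the two graphs is complete.

The paper is organized as follows. Section \ref{sec2} defines the game and proves that it has a value, independent of the initial positions, once the sum of the lags is at least the number of nodes of each graph (Theorem \ref{thm:value}).

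Section \ref{sec3} deals with the one-shot game. It introduces the pseudometrics and proves a deterministic inequality for walks, which explains the form of the first-order term.

Section \ref{sec4} has two subsections. The first one constructs a random transfer along cheapest paths whose departure time is tuned so that an opponent who knows when to expect it gains almost nothing. The second one proves the expansion (Theorem \ref{thm:main}), shows that its remainders are sharp (Theorems \ref{thm:log} and \ref{thm:res}) and derives a Folk Theorem with lag (Corollary \ref{cor:folk}). Section \ref{sec5} lists the questions that remain open.

\section{Definition of a $G$-game with lag}\label{sec2}

We use the repeated $G$-games of \cite{CD} with coalition structure $\calC=\{C_1,C_2\}$. Thus $G$ is the strong product of two finite connected graphs $G_1,G_2$, with sets of nodes $\calS_1,\calS_2$. We call the nodes \emph{positions}, and we put $N=\max(|\calS_1|,|\calS_2|)$. Each position is considered adjacent to itself, and a \emph{walk} is a sequence in which consecutive positions are adjacent.

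Except in Corollary \ref{cor:folk}, the game is zero-sum: $C_2$ pays $\Pi(x,y)$ to $C_1$ when the positions are $x\in\calS_1$ and $y\in\calS_2$. The value of the matrix game $\Pi$ is denoted by $v$. Functions of positions are extended linearly to signed measures, and $\|\cdot\|$ is the maximum norm. The letter $K$ denotes constants that depend only on $(G_1,G_2,\Pi)$ and may change from line to line.

\begin{definition}
Let $d_1,d_2\geq1$ be integers. In the game with \emph{lags} $(d_1,d_2)$, a \emph{plan} of $C_1$ generates a walk $(X(t):t\ge0)$ on $G_1$, where $X(t)$ is a function of a private random element and of $(Y(s):s\leq t-d_2)$. A plan of $C_2$ generates a walk $(Y(t):t\geq0)$ on $G_2$, where $Y(t)$ is a function of a private random element and of $(X(s):s\leq t-d_1)$. The two random elements are independent.

We say that $C_2$ \emph{secures} $u\in\R$ if, from each of its initial positions, it has a plan such that
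$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pi(X(t),Y(t))\leq u\qquad a.s.
$$
for every plan and initial position of $C_1$. The definition for $C_1$ is symmetric, with $\liminf\geq u$.
\end{definition}

Maximal information corresponds to $d_1=d_2=1$, and minimal information to $d_1=d_2=\infty$. With short lags, the initial positions may matter forever. On a long cycle, for instance, a coalition that starts next to its opponent can remain close to it, and one that starts far away can remain far. Long lags remove this effect.

\begin{theorem}\label{thm:value}
If $d_1+d_2\geq N$, then there is a number $v(d_1,d_2)$ that both coalitions secure.
\end{theorem}

\begin{proof}
Let $v_n$ be the value of the finite game with $n$ stages, average payoff, the given lags and freely chosen initial positions. We describe how $C_2$ plays in a block of $n$ stages that begins at time $t_0$.

With fresh randomness, $C_2$ computes a virtual walk $Y'$ by applying an optimal plan of the $n$-stage game to $X(t_0),X(t_0+1),\ldots$. It does not move at time $t_0$, and then it tries to join $Y'$. At times $s=t_0,t_0+N,\ldots$ it draws a uniform position and walks so as to be there at time $s+N$. As soon as the drawn position equals $Y'(s+N)$, it follows $Y'$ for the rest of the block.

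The draw made at time $s$ cannot affect $X$ before time $s+1+d_2$, nor $Y'$ before time $s+1+d_2+d_1>s+N$. Hence each attempt succeeds with conditional probability at least $1/N$, and the expected number of stages with $Y\neq Y'$ is at most $N^2$. Next, fix the random element of $C_1$, the randomness of the earlier blocks and all the draws. Then $Y(t)$ is a function of $Y'(t_0),\ldots,Y'(t)$, so that $X$ is generated by a plan of the $n$-stage game played against $Y'$. It follows that the total payoff of the block has expectation at most $nv_n+2N^2\|\Pi\|$, given the random element of $C_1$ and the earlier blocks.

Use consecutive blocks of lengths $n_k\to\infty$, with $n_k=O(k^{1/3})$ and $v_{n_k}\to\liminf v_n$. Since $\sum n_k^2/k^2<\infty$, the strong law for martingale differences shows that $C_2$ secures $\liminf v_n$. In the same way $C_1$ secures $\limsup v_n$. Playing the two plans against each other, we see that these numbers coincide.
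\end{proof}

\begin{rem}\label{rem:naive}
Suppose that $d_1,d_2\geq N$. Every $d_2$ stages, $C_2$ can draw a position from an optimal mixed strategy, walk there and wait. Since $C_1$ sees nothing of a draw before the next one is made, $v(d_1,d_2)\leq v+2N\|\Pi\|/d_2$. Symmetrically, $v(d_1,d_2)\geq v-2N\|\Pi\|/d_1$. This plan has two defects, each of which can cost as much as the first-order term. The opponent knows when the journeys take place, and it is not forced to travel itself.
\end{rem}

\section{Regular games and mean distances}\label{sec3}

\begin{definition}
The game is \emph{regular} if, in the matrix game $\Pi$, each coalition has a unique optimal mixed strategy. We denote these strategies by $\mu$ and $\nu$, and their supports by $I\subset\calS_1$ and $J\subset\calS_2$.
\end{definition}

Regular matrices form an open and dense set \cite{BKS}. From now on the game is regular, unless otherwise stated. Put
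$$
a(x)=v-\Pi(x,\nu),\qquad b(y)=\Pi(\mu,y)-v .
$$
These functions are nonnegative and vanish on $I$ and $J$, respectively. In any matrix game, a pure strategy that yields the value against all the optimal strategies of the opponent lies in the support of some optimal strategy \cite{BKS}. Therefore $a>0$ outside $I$ and $b>0$ outside $J$.

\begin{definition}
Give each edge $\{x,x'\}$ of $G_1$ the length $(a(x)+a(x'))/2$, and each edge $\{y,y'\}$ of $G_2$ the length $(b(y)+b(y'))/2$. Let $\rho_1,\rho_2$ be the shortest path pseudometrics. The \emph{mean distances} of the game are
$$
\kappa_1=\sum_{x,x'}\mu(x)\mu(x')\rho_1(x,x'),\qquad
\kappa_2=\sum_{y,y'}\nu(y)\nu(y')\rho_2(y,y').
$$
\end{definition}

Observe that $\kappa_1=0$ if and only if the induced subgraph $G_1[I]$ is connected, and similarly for $\kappa_2$.

Let $H$ be the space of functions $h:\calS_1\to\R$ that vanish outside $I$ and satisfy $\sum_x\mu(x)h(x)=0$. For $y\in\calS_2$ define $F(y)\in H$ by
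$$
F(y)(x)=\big(\Pi(x,y)-\Pi(\mu,y)\big)\one_{\{x\in I\}} .
$$
Then $F(\nu)=0$, and every distribution $q$ on $\calS_2$ satisfies
\begin{equation}\label{eq:dec}
\Pi(x,q)=v+b(q)+F(q)(x),\qquad x\in I .
\end{equation}
The following fact is classical \cite{BKS}; we include its short proof.

\begin{lemma}\label{lem:iso}
The map $F$ is a linear bijection from the signed measures on $J$ of total mass zero onto $H$.
\end{lemma}

\begin{proof}
If $\beta$ is such a measure and $F(\beta)=0$, then $\Pi(x,\beta)=0$ for $x\in I$. Since $a>0$ outside $I$, the strategy $\nu+\varepsilon\beta$ is optimal for small $\varepsilon$, and so $\beta=0$. Thus the map is injective and $|J|\leq|I|$. By symmetry $|I|\leq|J|$, so the two spaces have the same dimension.
\end{proof}

We write $F^{-1}$ for the inverse map. By Lemma \ref{lem:iso}, a perturbation of $\nu$ allows $C_2$ to add any small $h\in H$ to the payoff on $I$. We think of $h$ as a bet on the position of $C_1$, fair under $\mu$. The bets that force $C_1$ to pay for travelling are given by
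$$
g(x',x)=\rho_1(x',x)-\bar\rho(x')+\bar\rho(x)-\kappa_1,\qquad \bar\rho(x)=\sum_{x'}\mu(x')\rho_1(x,x').
$$

\begin{lemma}\label{lem:walk}
One has $\sum_x\mu(x)g(x',x)=0$ for all $x'\in\calS_1$, and $g(x',\cdot)=g(x'',\cdot)$ whenever $x',x''\in I$ are adjacent. Moreover, for every walk $X$ on $G_1$ and all integers $T>n\geq1$,
$$
\frac1n\sum_{t=n}^{T-1}g(X(t-n),X(t))\leq\sum_{t<T}a(X(t))-\frac{\kappa_1T}{n}+K .
$$
\end{lemma}

\begin{proof}
The first claim follows from $\sum_x\mu(x)\bar\rho(x)=\kappa_1$, and the second one from $\rho_1(x',x'')=0$. For the inequality, bound $\rho_1(X(t-n),X(t))$ by the length of the walk between these two times. Each step is counted at most $n$ times, and the total length of the steps is at most $\sum_{t<T}a(X(t))$. The terms containing $\bar\rho$ telescope to at most $n\|\bar\rho\|$.
\end{proof}

\section{Transfers on graphs and $G$-games with long lags}\label{sec4}

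We now remove the two defects noted in Remark \ref{rem:naive}. The constructions are described for $C_2$.

\subsection{Transfers on graphs}

We begin with the following question.

\begin{itemize}
\item[\textbf{Q}] \emph{Can $C_2$ travel along a cheapest path between two independent samples of $\nu$ while keeping $C_1$ almost indifferent, at every stage, among the positions of $I$?}
\end{itemize}

A departure time chosen uniformly in a window does not suffice. It spreads the possible gain of $C_1$ over the window, but in general the total gain does not become small. We will let the law of the departure time depend on the endpoints, so that early and late departures compensate for the intermediate positions.

\begin{definition}
A \emph{transfer} of length $W\geq N$ is a random walk $(\Gamma(0),\ldots,\Gamma(W-1))$ on $G_2$, not necessarily Markovian, whose two endpoints are independent with law $\nu$, and such that the laws $q_s$ of $\Gamma(s)$ satisfy $\sum_s\|F(q_s)\|\leq1$.
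\end{definition}

\begin{lemma}\label{lem:transfer}
For all integers $d\geq2$ and $1\leq w\leq d$ there is a transfer of length $W\leq2w+K\log d$ such that
$$
\sum_sb(q_s)=\kappa_2,\qquad \sum_s\|F(q_s)\|\leq\frac1d,\qquad \max_s\|q_s-\nu\|\leq\frac Kw .
$$
If $\kappa_2=0$, then it also satisfies $\max_s\|q_s-\nu\|\leq K/d$.
\end{lemma}

\begin{proof}
If $|J|=1$, take a constant walk. Otherwise, for $y,y'\in J$ choose a walk $\gamma_{yy'}:\Z\to\calS_2$ of minimal length that equals $y$ for $j\leq0$ and $y'$ for $j\geq N$. Then $\sum_jb(\gamma_{yy'}(j))=\rho_2(y,y')$. Consider the $H$-valued polynomials
\begin{gather*}
D_{yy'}(z)=\sum_{j=1}^N\big[F(\gamma_{yy'}(j))-F(\gamma_{yy'}(j-1))\big]z^j,\\
P(z)=\sum_{y,y'\in J}\nu(y)\nu(y')D_{yy'}(z).
\end{gather*}
We have $D_{yy'}(1)=F(y')-F(y)$ and $P(1)=0$. Fix $y_0\in J$. By Lemma \ref{lem:iso}, the vectors $D_{y_0y'}(1)$, with $y'\in J\setminus\{y_0\}$, form a basis of $H$. Cramer's rule then gives real polynomials $\Delta$ and $r_{y'}$ such that
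$$
\Delta(z)P(z)=\sum_{y'\neq y_0}r_{y'}(z)\nu(y_0)\nu(y')D_{y_0y'}(z),\qquad \Delta(1)=1,\quad r_{y'}(1)=0 .
$$
Put $Q_{y_0y'}=\Delta-r_{y'}$ for $y'\neq y_0$, and $Q_{yy'}=\Delta$ for all the other pairs. Then
\begin{equation}\label{eq:cancel}
Q_{yy'}(1)=1,\qquad \sum_{y,y'\in J}\nu(y)\nu(y')Q_{yy'}(z)D_{yy'}(z)=0 .
\end{equation}

The polynomials $Q_{yy'}$ may have negative coefficients, and we turn them into distributions by smoothing. Identify a polynomial with its sequence of coefficients. For $\theta>0$ let
$$
\psi(j)=c\exp\big(-\theta(|j|-w)^+\big),\qquad j\in\Z,
$$
where $c\leq1/(2w)$ makes $\psi$ a distribution, and put $\phi_{yy'}=Q_{yy'}*\psi$. If $Q_{yy'}$ has coefficients $c_i$, then
$$
\phi_{yy'}(j)-\psi(j)=\sum_{i\geq0}c_i\big(\psi(j-i)-\psi(j)\big).
$$
Now $|\psi(j-i)-\psi(j)|\leq(e^{\theta i}-1)\psi(j)$, and $\sum_j|\psi(j-i)-\psi(j)|\leq2ic$ because $\psi$ is unimodal. Hence we can fix $\theta$, depending only on the game, so that
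\begin{equation}\label{eq:phi}
0\leq\phi_{yy'}\leq2\psi,\qquad \sum_j\phi_{yy'}(j)=1,\qquad\sum_j|\phi_{yy'}(j)-\psi(j)|\leq\frac Kw .
\end{equation}

Let $Z,Z'$ be independent with law $\nu$, and let $\tau$ have conditional law $\phi_{ZZ'}$. Denote by $q^*_s$ the law of $\gamma_{ZZ'}(s-\tau)$, for $s\in\Z$. By \eqref{eq:cancel},
$$
F(q^*_s)-F(q^*_{s-1})=\sum_{y,y'}\nu(y)\nu(y')\,(\psi*Q_{yy'}*D_{yy'})(s)=0 .
$$
Since $q^*_s\to\nu$ as $s\to-\infty$, we obtain $F(q^*_s)=0$ for all $s$. By \eqref{eq:phi}, the law of $(Z,Z',\tau)$ is within $K/w$ of $\nu\times\nu\times\psi$ in total variation. Under this product law, $\gamma_{ZZ'}(s-\tau)$ has conditional law $\nu$ given $\tau$, unless $0<s-\tau<N$. This exception has probability at most $Nc$. Thus $\|q^*_s-\nu\|\leq K/w$.

Finally, put $m=\lceil K'\log d\rceil$, replace $\tau$ by $0$ if $|\tau|>w+m$, and restrict the walk to the times $-(w+m)\leq s\leq w+m+N$. After a shift of time we have a walk of length $W=2(w+m)+N+1$ from $Z$ to $Z'$, with $\sum_sb(q_s)=\E\rho_2(Z,Z')=\kappa_2$. By \eqref{eq:phi}, the replacement has probability at most $Ke^{-\theta m}$. Hence $\sum_s\|F(q_s)\|\leq KWe^{-\theta m}\leq1/d$ if the constant $K'$ is large, and the bound $\|q_s-\nu\|\leq K/w$ persists.

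If $\kappa_2=0$, all the walks $\gamma_{yy'}$ remain in $J$. Lemma \ref{lem:iso} then gives $\|q_s-\nu\|\leq K\|F(q_s)\|\leq K/d$.
\end{proof}

Next we combine transfers and bets. Suppose that we are given:
\begin{itemize}
\item[$(i)$] a transfer of length $W$, with marginals $q_s$;
\item[$(ii)$] a \emph{schedule} $0=T_0<T_1<\cdots$, where $W+N<T_{k+1}-T_k\leq d_2-W$ and $T_{k+1}$ is a function of $T_k$ and $(X(s):s\leq T_k-d_1)$;
\item[$(iii)$] a number $\lambda>0$ and \emph{bets} $h_t\in H$, where $\|h_t\|\leq\lambda$ and $h_t$ is a function of $(X(s):s\leq t-d_1)$.
\end{itemize}
The interval $[T_k,T_{k+1})$ is the $k$-th \emph{epoch}, and its last $W$ stages form its \emph{window}. Put $p_t=q_s$ if $t=T_{k+1}-W+s$ with $0\le s<W$, and $p_t=\nu$ outside the windows.

By Lemma \ref{lem:iso} there is a constant $K_0>0$, depending only on the game, with the following property. If $\varepsilon=K_0\lambda$, then $\nu_h=\nu+F^{-1}(h)/\varepsilon$ is a distribution on $J$ whenever $\|h\|\leq\lambda$. We assume that $\varepsilon\leq1$. Fix an order on $J$, and let $\chi(\cdot,h):(0,1)\to J$ be the quantile function of $\nu_h$.

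The random element of $C_2$ consists of independent vectors $\xi_k=(Z_k,B_k,U_k,U'_k)$, $k\geq0$, with independent components. Here $Z_k$ has law $\nu$, $B_k$ is Bernoulli with parameter $\varepsilon$, and $U_k,U'_k$ are uniform on $(0,1)$. To \emph{head for} a position means to take one step towards it along a path with the fewest edges, or to stay if it is already reached. In the $k$-th epoch $C_2$ acts as follows.
\begin{itemize}
\item If $B_k=0$, it heads for $Z_k$ until the window. In the window it performs the transfer conditioned to go from $Z_k$ to $Z_{k+1}$, sampled by means of $U'_{k+1}$.
\item If $B_k=1$, at each time $t<T_{k+1}-N$ it heads for $\chi(U_k,h_t)$. In the last $N$ stages it heads for $Z_{k+1}$.
\end{itemize}
In both cases $Y(T_{k+1}-1)=Z_{k+1}$. We will need three counters:
\begin{gather*}
\out(T)=|\{t<T:X(t)\notin I\}|,\qquad \chg(T)=|\{0<t<T:h_t\neq h_{t-1}\}|,\\
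\epo(T)=|\{k\geq0:T_k<T\}| .
\end{gather*}

\begin{lemma}\label{lem:plan}
Let $C_2$ use the plan constructed above. Against every plan of $C_1$, almost surely as $T\to\infty$,
\begin{align*}
\sum_{t<T}\Pi(X(t),Y(t))\leq{}&\sum_{t<T}\big[\Pi(X(t),p_t)+h_t(X(t))\big]\\
&+K\lambda\big[\out(T)+\chg(T)+\epo(T)\big]+o(T).
\end{align*}
\end{lemma}

\begin{proof}
Let $\calF_k$ be generated by the random element of $C_1$ and by $\xi_0,\ldots,\xi_k$, and let $k\geq1$. The vectors $\xi_k,\xi_{k+1},\ldots$ are not used before time $T_k-W$, when $T_k$ has already been chosen. So they cannot affect $X$ before time $T_k-W+d_2\geq T_{k+1}$. It follows that $T_k$, $T_{k+1}$, and all the $X(t)$ and $h_t$ with $t<T_{k+1}$, are $\calF_{k-1}$-measurable.

For $t$ in the $k$-th epoch, the law of $Y(t)$ given $\calF_{k-1}$ is therefore $(1-\varepsilon)p_t+\varepsilon\tilde p_t$, where $\tilde p_t$ is its law given also $B_k=1$. With $x=X(t)$, the conditional expected payoff is
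$$
\Pi(x,p_t)+e_t,\qquad e_t=\varepsilon\big[\Pi(x,\tilde p_t)-\Pi(x,p_t)\big].
$$
Suppose that $x\in I$, that $T_k+N\leq t<T_{k+1}-N$, and that $h_{t-N}=\cdots=h_t$. If $B_k=1$, then $C_2$ has had time to reach $\chi(U_k,h_t)$. Thus $\tilde p_t=\nu_{h_t}$, and \eqref{eq:dec} gives
$$
e_t=h_t(x)-\varepsilon b(p_t)-\varepsilon F(p_t)(x)\leq h_t(x)+\varepsilon\|F(p_t)\| .
$$
The terms $\varepsilon\|F(p_t)\|$ add up to at most $\varepsilon$ in each epoch. At all the other times we use $e_t\leq h_t(x)+\lambda+2\varepsilon\|\Pi\|$. There are at most $\out(T)+N\chg(T)+2N\epo(T)$ such times before $T$. This proves the inequality with the payoffs replaced by their conditional expectations.

The payoff of the $k$-th epoch minus its expectation given $\calF_{k-1}$ is $\calF_{k+1}$-measurable and bounded uniformly in $k$. Taken along even $k$ and along odd $k$, these variables form two sequences of bounded martingale differences. Their sum up to time $T$ is thus $o(T)$ almost surely.
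\end{proof}

\subsection{$G$-games with long lags}

Define the remainder $R(d_1,d_2)$ by
$$
v(d_1,d_2)=v-\frac{\kappa_1}{d_1}+\frac{\kappa_2}{d_2}+R(d_1,d_2).
$$

\begin{theorem}\label{thm:main}
Consider a regular zero-sum game on finite connected graphs $G_1,G_2$. There are constants $K$ and $d_0$ such that, whenever $d=\min(d_1,d_2)\geq d_0$,
$$
|R(d_1,d_2)|\leq Kd^{-3/2}.
$$
If at least one of $G_1[I]$ and $G_2[J]$ is connected, then $|R(d_1,d_2)|\leq Kd^{-2}\log d$.
\end{theorem}

\begin{proof}
Exchanging the coalitions changes the sign of the remainder, so it suffices to bound $R$ from above. Take the transfer of Lemma \ref{lem:transfer}, with $w\leq\lceil\sqrt d\rceil$ to be chosen, and put
$$
\zeta=\frac1d+\max_s\|q_s-\nu\| .
$$
Use the schedule $T_k=kL$, where $L=d_2-W$. For $\delta\in[0,1]$, use the bets
$$
h_t(x)=\frac{1-\delta}{d_1}\,g(X(t-d_1),x)\,\one_{\{x\in I\}},\qquad t\geq d_1,
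$$
with $h_t=0$ for $t<d_1$ and $\lambda=(1+\|g\|)/d_1$. These data are admissible for large $d$. By Lemma \ref{lem:walk} we have $\chg(T)\leq2\out(T)+1$ and
$$
\sum_{t<T}h_t(X(t))\leq(1-\delta)\Big[\sum_{t<T}a(X(t))-\frac{\kappa_1T}{d_1}\Big]+\frac{K}{d_1}\out(T)+K .
$$
Using \eqref{eq:dec} for $x\in I$, and $\Pi(x,\nu)=v-a(x)$ for $x\notin I$, we also get
$$
\Pi(x,p_t)\leq v-a(x)+b(p_t)+\|F(p_t)\|+K\zeta\one_{\{x\notin I\}} .
$$
In each epoch the terms $b(p_t)+\|F(p_t)\|$ add up to at most $\kappa_2+1/d$. Lemma \ref{lem:plan} now yields
\begin{align*}
\sum_{t<T}\Pi(X(t),Y(t))\leq{}&\Big[v-\frac{(1-\delta)\kappa_1}{d_1}+\frac{\kappa_2+K/d}{L}\Big]T\\
&+K\zeta\out(T)-\delta\sum_{t<T}a(X(t))+o(T),
\end{align*}
where $K$ does not depend on $w$ or $\delta$. Since $a>0$ outside $I$, there is a constant $K_1$ such that the choice $\delta=K_1\zeta$ makes the second line at most $o(T)$. Provided that $K_1\zeta\leq1$, we conclude that
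$$
R(d_1,d_2)\leq K\Big(\frac{W}{d^2}+\frac{\kappa_1\zeta}{d}\Big).
$$

The choice $w=\lceil\sqrt d\rceil$ gives $W\leq K\sqrt d$ and $\zeta\leq K/\sqrt d$, which proves the first estimate. If $\kappa_1\kappa_2=0$, take instead for $w$ a constant so large that $K_1\zeta\leq1$ for large $d$. Then $W\leq K\log d$. Moreover, either $\kappa_1=0$, or $\kappa_2=0$ and $\zeta\leq K/d$. This proves the second estimate.
\end{proof}

\begin{example}
Let $I$ be a set of $m$ sites in a connected graph $G_1$. Let $G_2$ be the complete graph on $I$, and $\Pi(x,y)=\one_{\{x=y\}}$. This is the inspection game of the Introduction. It is regular, with $v=1/m$ and $a=1/m$ outside $I$. If $n(x,x')$ is the least number of nodes outside $I$ on a path from $x$ to $x'$, then
$$
v(d,d)=\frac1m-\frac1{m^3d}\sum_{x,x'\in I}n(x,x')+O\Big(\frac{\log d}{d^2}\Big).
$$
\end{example}

The logarithm in Theorem \ref{thm:main} came from the exponential tails of the departure time. In the next example such tails cannot be avoided.

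\begin{example}\label{ex:star}
Let $G_1$ be the star with centre $0$ and leaves $1,2,3$, and let $G_2$ be the complete graph on $\{1,2,3\}$. With rows indexed by $0,1,2,3$, let
$$
\Pi=\begin{pmatrix}-5&-5&7\\2&-1&-1\\-1&2&-1\\-1&-1&2\end{pmatrix}.
$$
The unique optimal strategies are uniform on $\{1,2,3\}$. We have $v=0$, $a(0)=1$, $\kappa_1=2/3$ and $\kappa_2=0$.
\end{example}

\begin{theorem}\label{thm:log}
In Example \ref{ex:star} there is $c>0$ such that $R(d,d)\leq-c\,d^{-2}\log d$ for all large $d$.
\end{theorem}

\begin{proof}
In this proof we write $X_t$ for $X(t)$, and we call $t$ a \emph{visit} if $X_t=0$. Put $f_y(x)=\Pi(x,y)+\one_{\{x=0\}}$. Then $f_1+f_2+f_3=0$, and
\begin{equation}\label{eq:f}
f_i=3\cdot\one_{\{i\}}-3\cdot\one_{\{0\}}-1\quad(i=1,2),\qquad f_3=3\cdot\one_{\{3\}}+9\cdot\one_{\{0\}}-1 .
\end{equation}

\emph{Step 1: reduction to a stationary walk.}
Let $C_1$ use a plan that secures $v(d,d)$. Since $G_2$ is complete, $C_2$ can choose at each time $t\geq 1$ a minimizer $y$ of $\E[\Pi(X_t,y)\mid X_s,\,s\leq t-d]$. This rule is well defined by recursion on $t$. The minimum of three numbers with zero sum is at most minus one half of their largest modulus. By Jensen's inequality, for $t\geq3d$,
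$$
-\E\,\Pi(X_t,Y(t))\geq\PP(X_t=0)+\frac12\E\max_y\big|\E[f_y(X_t)\mid X_{t-3d},\ldots,X_{t-d}]\big| .
$$
The last expectation is the sum, over all words $\omega$, of the quantities $\max_y|\E[f_y(X_t);(X_{t-3d},\ldots,X_{t-d})=\omega]|$. Hence the right-hand side is a continuous convex function of the law of $(X_{t-3d},\ldots,X_t)$.

Take a weak limit point of the Ces\`aro averages of the shifted laws of $X$. It is the law of a stationary walk, which we denote again by $X$. Put $p=\PP(X_0=0)$. By Fatou's lemma and convexity, there is $e\geq0$ such that $p+e/2\leq-v(d,d)$ and
\begin{equation}\label{eq:e}
|\E[f_y(X_t);B]|\leq e\qquad\text{for all } y,\quad d\leq t\leq3d,\quad B\in\sigma(X_0,\ldots,X_{t-d}).
\end{equation}
Let
$$
\Lambda=\max\Big\{1,\;d^2\Big(p+\frac e2-\frac2{3d}\Big)\Big\},\qquad\eta=\frac\Lambda d .
$$
It suffices to prove that $\Lambda\geq c\log d$ for large $d$. We may assume that $\Lambda\leq\log d$, so that $p,e\leq K/d$.

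\emph{Step 2: gaps between visits are rarely much shorter than $d$.}
Let $M$ be the number of visits in $[0,d]$. Applying \eqref{eq:e} with $t=d$ and $B=\{X_0=y\}$, we find
$$
\PP(M=0)\leq\PP(X_0=X_d\neq0)\leq\frac13+\frac Kd .
$$
Thus $(d+1)p=\E M\geq2/3-K/d+\E(M-1)^+$. Comparing with the definition of $\Lambda$, we obtain for large $d$
$$
p\geq\frac1{2d},\qquad e\leq\frac{K\Lambda}{d^2},\qquad\E(M-1)^+\leq\frac{K\Lambda}d .
$$
Let $\PP^0=\PP(\,\cdot\mid X_0=0)$, and let $0=\tau_0<\tau_1<\cdots$ be the visits. By stationarity, the gaps $\tau_{j+1}-\tau_j$ are finite and identically distributed under $\PP^0$. The variable $(M-1)^+$ counts the visits in $[0,d]$ that are followed by another one in $[0,d]$. Hence $\E(M-1)^+=p\,\E^0(d+1-\tau_1)^+$, and
\begin{equation}\label{eq:gaps}
\E^0\big(d-(\tau_{j+1}-\tau_j)\big)^+\leq K\Lambda,\qquad j\geq0 .
\end{equation}
Let $A$ be the event that the first three gaps are all at least $0.9d$. By Markov's inequality, $\PP^0(A^c)\leq K\eta$. Put $m_t=\PP^0(X_t=0)$. On $A$ there are at most two visits in $[1,2.2d]$, and $1$ is not a visit. By averaging over $t$, there are integers $t'\in[1.4d,1.5d]$ and $t''\in[2.1d,2.2d]$ such that
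\begin{equation}\label{eq:good}
m_1+m_{t'}+m_{t''}\leq K\eta .
\end{equation}

\emph{Step 3: three consequences of \eqref{eq:e}.}
Under $\PP^0$, inequality \eqref{eq:e} holds with $e/p\leq K\eta$ in place of $e$. Let $u\geq1$ and $u+d\leq s<t\leq3d$. Let $D(u,s,t)$ be the event that $X_u,X_s$ are distinct leaves and $X_t\neq X_s$. On this event there is a visit in $(u,s)$ and another one in $(s,t]$. We claim that
\begin{align}
|\PP^0(X_s=X_u)-1/3|&\leq K(\eta+m_u+m_s),\label{eq:al}\\
m_s&\leq m_u+m_t+\PP^0(D(u,s,t))+K\eta,\label{eq:be}\\
m_s&\leq2m_{s+1}+K\eta .\label{eq:ga}
\end{align}
For \eqref{eq:al}, sum $\E^0[f_y(X_s);X_u=y]$ over the leaves $y$ and use \eqref{eq:f}. For \eqref{eq:be}, fix a leaf $y$, put $B=\{X_u=y\}$ and choose $i\in\{1,2\}\setminus\{y\}$. Since $|\E^0[f_i(X_s)-f_i(X_t);B]|\leq K\eta$, formula \eqref{eq:f} gives
$$
\PP^0(B,X_s=0)\leq\PP^0(B,X_t=0)+\PP^0(B,X_s=i,X_t\neq i)+K\eta ,
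$$
and we sum over $y$. For \eqref{eq:ga}, the bound on $\E^0f_1(X_s)$ gives $|\PP^0(X_s=1)-m_s-1/3|\leq K\eta$, and the same holds at time $s+1$. Moreover $\PP^0(X_s=1)\leq\PP^0(X_{s+1}=1)+m_{s+1}$, because $X$ is a walk.

\emph{Step 4: a visit at time $2d+1$ is unlikely.}
The event $D(1,d+1,t')$ is disjoint from $A$. So \eqref{eq:good} and \eqref{eq:be} give $m_{d+1}\leq K\eta$, and then also $\PP^0(X_1=X_{t'}\neq X_{d+1})\leq K\eta$. By \eqref{eq:al}, the events $\{X_1=X_{d+1}\}$ and $\{X_1=X_{t'}\}$ have the same probability up to $K\eta$. Consequently
\begin{equation}\label{eq:late}
\PP^0(X_1=X_{d+1}\neq X_{t'})\leq K\eta .
\end{equation}
On $A\cap D(d+1,2d+1,t'')$, the two visits in $(d+1,t'']$ must be $\tau_1$ and $\tau_2$. Then $d+1<\tau_1\leq t''-0.9d<t'$ and $\tau_2>2d+1$, so the event in \eqref{eq:late} occurs. A second application of \eqref{eq:be} gives $m_{2d+1}\leq K\eta$.

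\emph{Step 5: conclusion.}
Let $r=\lfloor\frac12\log_2d\rfloor$. Iterating \eqref{eq:ga} backwards from $2d+1$, we see that the $\PP^0$-probability of a visit in $(2d-r,2d]$ is at most $K2^r\eta\leq Kd^{-1/2}\log d$. On the other hand, by \eqref{eq:al}, with probability at least $1/3-K\eta$ the positions $X_1,X_{d+1},X_{2d+1}$ are leaves, $X_1\neq X_{d+1}$ and $X_{d+1}\neq X_{2d+1}$. On this event $\tau_2\leq2d$. Hence $\PP^0(\tau_2\leq2d-r)\geq1/4$ for large $d$, and \eqref{eq:gaps} gives
$$
\frac r4\leq\E^0(2d-\tau_2)^+\leq K\Lambda . \qedhere
$$
\end{proof}

When both coalitions have to travel, a larger effect can appear. A coalition that benefits from simultaneous journeys can learn the rhythm of its opponent and synchronize with it.

\begin{example}\label{ex:path}
Let $G_1=G_2$ be the path with consecutive nodes $-1,0,1$, and let
$$
\Pi(x,y)=xy-\one_{\{x=0\}}+b_0\one_{\{y=0\}}-\one_{\{x=y=0\}},\qquad b_0=10^{-4}.
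$$
The unique optimal strategies are uniform on $\{-1,1\}$. We have $v=0$, $\kappa_1=1/2$, $\kappa_2=b_0/2$ and $F(y)(x)=xy$.
\end{example}

\begin{theorem}\label{thm:res}
In Example \ref{ex:path} there is $c>0$ such that $R(w^2,w^2+6w)\leq-c\,w^{-3}$ for all large even integers $w$.
\end{theorem}

\begin{proof}
Put $n=d_1=w^2$ and $d_2=n+6w$. We apply Lemma \ref{lem:plan} with new data. In this proof $O(1)$ denotes quantities bounded uniformly in $T$ and in the play, for fixed $w$. Sums over $t$ run over $0\le t<T$, unless otherwise indicated.

Again, $t$ is a \emph{visit} if $X(t)=0$, so that $\out(T)$ counts the visits before $T$. Let $\ell_t$ be the last visit not later than $t$, with $\ell_t=0$ if there is none. Write $|j|_n$ for the distance from $j$ to $n\Z$. The sum
$$
V=\sum_t|\ell_{t+1}-\ell_t|_n
$$
is the total variation of the phase of the visits modulo $n$. The bets will charge $C_1$ for changing this phase, and the schedule will exploit it when it does not change.

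\emph{Step 1: the transfer.}
Let $W=5w$. Take independent $Z,Z',\tau$, where $Z,Z'$ have law $\nu$ and $\tau$ is uniform on $\{1,\ldots,W-2\}$. Let $\Gamma(s)$ equal $Z$ for $s<\tau$, $(Z+Z')/2$ for $s=\tau$, and $Z'$ for $s>\tau$. Each $q_s$ is symmetric, so $F(q_s)=0$. Moreover $\sum_sq_s(0)=1/2$, and $q_s(0)\geq1/(10w)$ for $1\leq s\leq W-2$. Let $\hit(T)$ count the visits before $T$ that belong to a window and are not one of its two endpoints. Then
\begin{equation}\label{eq:r1}
\sum_t\Pi(X(t),p_t)\leq-\out(T)+\frac{b_0}2\epo(T)-\frac{\hit(T)}{10w}.
\end{equation}

\emph{Step 2: the bets.}
Let $M_t$ be the number of visits in $[t,t+n]$, and put
$$
\pi_t=X(t)X(t+n),\qquad S_t=M_t-\frac{1-\pi_t}2,\qquad S=\sum_tS_t .
$$
Since $\pi_t=1$ when $M_t=0$, we have $S_t\geq(M_t-1)^+$. Also,
\begin{equation}\label{eq:pi}
\sum_t\pi_t=T-2(n+1)\out(T)+2S+O(1).
\end{equation}
For a visit $s\geq n$ write $s'=\ell_{s-1}$. For each $t$, at most $(M_t-1)^+$ visits $s$ satisfy $s-n\leq t<s'$. Counting such pairs $(t,s)$ gives
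\begin{equation}\label{eq:crowd}
\sum_{\text{visits }n\leq s<T}\big(n-(s-s')\big)^+\leq S+O(1).
\end{equation}

Define $\alpha_t=|t+1-\ell_t|_n-|t-\ell_t|_n\in\{-1,1\}$. Since $\ell_{t+1}$ equals either $\ell_t$ or $t+1$,
$$
|t+1-\ell_t|_n=|t+1-\ell_{t+1}|_n+|\ell_{t+1}-\ell_t|_n ,
$$
and therefore $\sum_t\alpha_t=V+O(1)$. For a visit $s\geq n$, the numbers $|t+1-s'|_n-|t-s'|_n$ add up to zero over $s-n\leq t<s$, by periodicity. They coincide with $\alpha_t$ for $s'\leq t<s$. Hence
$$
\Big|\sum_{t=s-n}^{s}\alpha_t\Big|\leq1+2\big(n-(s-s')\big)^+ .
$$
Summing over the visits and using \eqref{eq:crowd}, we get $|\sum_t\alpha_tM_t|\leq\out(T)+2S+O(1)$. As $\pi_t=1-2M_t+2S_t$, it follows that
\begin{equation}\label{eq:alpi}
\sum_t\alpha_t\pi_t\geq V-2\out(T)-6S+O(1).
\end{equation}

Put $\delta=1/(600w)$ and $\lambda=2/n$. Let $h_t=0$ for $t<n$, and
$$
h_{t+n}(x)=-\frac1n\Big(\frac{1+\delta}2+\frac{\alpha_t}{12}\Big)X(t)\,x,\qquad t\geq0 .
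$$
These bets are admissible for large $w$. By \eqref{eq:pi} and \eqref{eq:alpi},
\begin{equation}\label{eq:r2}
\sum_th_t(X(t))\leq-\frac{(1+\delta)T}{2n}+\Big(1+\delta+\frac3n\Big)\out(T)-\frac S{2n}-\frac V{12n}+O(1).
\end{equation}
The pair $(X(t),\alpha_t)$ can differ from $(X(t-1),\alpha_{t-1})$ only if $t-1$ or $t$ is a visit, or if $t-\ell_t$ is a positive multiple of $n/2$. Thus $\chg(T)\leq2\out(T)+2T/n+O(1)$.

\emph{Step 3: the schedule.}
Choose the integer $T_{k+1}\in[T_k+n-w,\,T_k+n+w]$ so as to minimize
$$
r_k=|T_{k+1}-3w-\ell_{T_k-n}|_n .
$$
This is admissible because $n+w=d_2-W$. For $k\geq1$, let $u_k$ be the sum of $|\ell_{t+1}-\ell_t|_n$ over $T_{k-1}-n\leq t<T_{k+1}$. Each $t$ occurs in at most four of these sums. The triangle inequality gives $r_k\leq(r_{k-1}+u_k-w)^+$, whence
$$
w\one_{\{r_k>0\}}\leq r_{k-1}-r_k+u_k .
$$
Call the $k$-th epoch \emph{good} if $r_k=0$ and $u_k\leq w$. Summing over $k$, we see that at most $8V/w+O(1)$ of the epochs that begin before $T$ are not good.

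If $s$ is a visit in a good epoch, then $\ell_s=s$ and so $|s-(T_{k+1}-3w)|_n\leq w$. Since $-n+2w\leq s-(T_{k+1}-3w)<3w$, this forces
$$
T_{k+1}-4w\leq s\leq T_{k+1}-2w .
$$
Hence $s$ is counted by $\hit$. Any epoch contains at most three visits with $s-s'>n/2$. By \eqref{eq:crowd}, at most $2S/n+O(1)$ visits before $T$ have $s-s'\leq n/2$. Therefore
\begin{equation}\label{eq:r3}
\out(T)\leq\hit(T)+\frac{2S}n+\frac{24V}w+O(1).
\end{equation}

\emph{Step 4: conclusion.}
We have $\epo(T)\leq T/(n-w)+1$. Lemma \ref{lem:plan}, with \eqref{eq:r1} and \eqref{eq:r2}, gives
\begin{align*}
\sum_t\Pi(X(t),Y(t))\leq{}&\Big[-\frac{1+\delta}{2n}+\frac{b_0}{2(n-w)}+\frac K{n^2}\Big]T\\
&+\Big(\delta+\frac Kn\Big)\out(T)-\frac{\hit(T)}{10w}-\frac S{2n}-\frac V{12n}+o(T).
\end{align*}
For large $w$ we have $\delta+K/n\leq1/(300w)$. Since $24/300<1/12$, inequality \eqref{eq:r3} shows that the second line is at most $o(T)$. Finally, $1/(n-w)-1/(n+6w)\leq7/w^3$, and so
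$$
R(n,n+6w)\leq\Big(-\frac1{1200}+\frac{7b_0}2\Big)\frac1{w^3}+\frac K{w^4}.
$$
The coefficient in parentheses is negative.
\end{proof}

We close with games that need not be zero-sum or regular. Let $\Pi_{C_1},\Pi_{C_2}$ be arbitrary payoff functions. As in \cite{CD}, each coalition receives the expected lower limit of its average payoff. A pair of plans is an \emph{equilibrium} if no coalition gains by changing its own plan. Let $v^{(h)}(d_1,d_2)$ be the value for $C_h$ of the zero-sum game with lags $(d_1,d_2)$ in which it receives $\Pi_{C_h}$. Whenever that game is regular, Theorem \ref{thm:main} gives the expansion of this number. The classical trigger argument (see \cite{AS}) yields the following.

\begin{corollary}\label{cor:folk}
Let $d_1+d_2\geq N$, and let $(u_1,u_2)$ belong to the convex hull of the one-shot payoff vectors. Then $(u_1,u_2)$ is an equilibrium payoff if and only if $u_h\geq v^{(h)}(d_1,d_2)$ for $h=1,2$. In particular, in a regular zero-sum game with $\kappa_1\neq\kappa_2$, the vector $(v,-v)$ is not an equilibrium payoff for any sufficiently large finite lag $d_1=d_2$.
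\end{corollary}

\begin{proof}
The condition is necessary because $C_h$ secures $v^{(h)}(d_1,d_2)$. Conversely, write $(u_1,u_2)$ as a convex combination of payoff vectors, with weights $\omega(x,y)$. Consider a deterministic walk on $G$ that goes through the profiles cyclically and stays at $(x,y)$ for $\lfloor k\,\omega(x,y)\rfloor$ stages in its $k$-th round. Its average payoff converges to $(u_1,u_2)$. Each coalition follows this walk until it observes a deviation. It then starts the plan of Theorem \ref{thm:value} that holds the deviator $C_h$ to $v^{(h)}(d_1,d_2)\leq u_h$. This is an equilibrium. The last claim holds because, by Theorem \ref{thm:main}, $v(d,d)\neq v$ for large $d$.
\end{proof}

\section{Conclusions}\label{sec5}

Under minimal information, the gaps in the support of an optimal strategy cost nothing. Under a long finite lag, in a regular zero-sum game, they cost each coalition its mean distance divided by the time for which its moves stay secret. The coefficient is computed by solving one matrix game and some shortest path problems. It involves the positions outside the supports only through their losses $a$ and $b$. The other payoffs at those positions affect only the remainder, as in Examples \ref{ex:star} and \ref{ex:path}.

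Three questions are left open. First, Theorem \ref{thm:res} uses lags that differ by an amount of order $\sqrt d$, which lets $C_2$ shift its schedule in both directions. We do not know whether the order $d^{-3/2}$ occurs with equal lags. Second, without regularity the cost of a path may depend on which optimal strategy the opponent is using. Remark \ref{rem:naive} shows that $d\,(v(d,d)-v)$ is still bounded, but we have not proved that it converges. Third, with three or more coalitions the threshold in the Folk Theorem involves several opponents who randomize independently, and our argument does not cover that case.

\end{document}
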